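# NEARLY REOPENING THE GAP FOR LOCAL NONGLOBAL MINIMIZER OF TRUST REGION SUBPROBLEM WITH INTEGER DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Xia proved that the local nonglobal minimizer of the trust region subproblem always satisfies the second-order sufficient condition. We ask by what margin it does so in dimension $n$, when the data are integers of absolute value at most $h$. Root separation guarantees a margin of $(nh)^{-O(n^2)}$, and we show that the order $n^2$ cannot be improved. For every fixed $n\ge113$ and all sufficiently large $h$, we construct diagonal instances in which the derivative of the secular function and the least eigenvalue of the reduced Hessian are $h^{-\Omega(n^2)}$, although the local minimum is far above the global one. For all $n\ge38$ and $h\ge1$, we construct sparse instances in which this eigenvalue and the difference between the two minima are $(h+1)^{-\Omega(n^2)}$. A by-product is a family of symmetric integer matrices with eigenvalue gap $(h+1)^{-\Omega(n^2)}$.

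**Key words.** trust region subproblem, local minimizer, optimality condition, root separation, eigenvalue gap

**AMS subject classifications.** 90C20, 90C26, 90C46, 15B36

## 1. Introduction.

Let $n\ge2$, let $Q\in\mathbb R^{n\times n}$ be symmetric with $Q\not\succeq0$, and let $c\in\mathbb R^n$. The trust region subproblem and its equality-constrained version are

$$\text{(TI)}\quad \min f(x)=\frac12x^TQx+c^Tx\quad\text{s.t. }x^Tx\le1,$$

$$\text{(TE)}\quad \min f(x)=\frac12x^TQx+c^Tx\quad\text{s.t. }x^Tx=1.$$

Their global minimizers have a classical characterization [8] and can be approximated in objective value in linear time [4]. Martínez [6] proved that each problem has at most one local minimizer that is not global. Its multiplier $\bar\mu$ is a zero of the secular function $\varphi$ in a certain interval. He showed that $\varphi'(\bar\mu)\ge0$ is necessary and that $\varphi'(\bar\mu)>0$ is sufficient. Wang and Xia [13] closed this gap by excluding $\varphi'(\bar\mu)=0$. They then turned the eigenvalue method of [9] into an exact test for the existence of the local nonglobal minimizer.

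Later work showed that this minimizer has the second smallest value among the KKT points [12]. The characterization was extended to other quadratic constraints in [3, 10], and a bisection method in [3] finds the local nonglobal minimizers or confirms their absence within a tolerance.

These characterizations are strict inequalities. To use them in finite precision, or to choose a tolerance, one must know how close to equality they can come. In this paper, we study this question for instances of *height at most $h$*, that is, with all entries of $Q$ and $c$ integers in $[-h,h]$.

A guarantee is easy to obtain. Mahler's root separation bound [5] shows that the inequalities hold with a margin of $(nh)^{-O(n^2)}$. Arguments of this kind go back to Vavasis and Zippel [11] for the global problem. The exponent looks wasteful, since Cramer's rule gives $(nh)^{-O(n)}$ for the nonzero slacks at a vertex of a linear program, and a diagonal instance consists of only $2n$ numbers. Our main contribution is to show that its order is correct, by two constructions.

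- For fixed $n\ge113$ and all sufficiently large $h$, there are *diagonal* instances with $0<\varphi'(\bar\mu)\le h^{-\Omega(n^2)}$ (Theorem 3.1). The Hessian of the Lagrangian has a condition number bounded independently of $h$, and the local minimum exceeds the global one by an amount proportional to $h$. Yet a relative change of $h^{-\Omega(n^2)}$ in $c$ destroys the minimizer. These instances approach exactly the case excluded in [13].
- For all $n\ge38$ and $h\ge1$, there are explicit instances with at most five nonzeros in each row of $Q$ for which the least eigenvalue of the reduced Hessian, and the difference between the local and global minima, are $(h+1)^{-\Omega(n^2)}$ (Theorem 4.1). This covers data in $\{0,\pm1\}$.

The closest earlier work that we know is by Abrams, Landau, Pommersheim, and Srivastava [1]. Improving earlier examples with gap $h^{-O(n)}$, they built integer matrices with two eigenvalues at distance $h^{-n^2/16+o(n^2)}$. Like them, we follow Mignotte's idea [7] of splitting a double root by a high power of a small number, and we let the matrix generate a small number of size $h^{-\Omega(n)}$. Their matrices are not symmetric, so they do not give trust region subproblems. Our second construction yields symmetric matrices with the same constant $1/16$ when $h$ is a square (Corollary 4.1).

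Section 2 recalls the optimality conditions and proves the guaranteed margins. Sections 3 and 4 give the two constructions. Section 5 applies the results to the eigenvalue test, and section 6 concludes with an open question.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $v(\cdot)$ for the optimal value of a problem, $I$ for the identity matrix, and $\oplus$ for the direct sum. Asymptotic notation in an exponent hides only absolute constants. Elsewhere in sections 3 and 5, the hidden constants may depend on $n$.

## 2. Optimality conditions and their guaranteed margins.

In this section, we recall the known characterization and bound its margins from below.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $Q$, and let $d_1,\dots,d_n$ be the coordinates of $c$ in a corresponding orthonormal eigenbasis. The secular function

$$\varphi(\mu)=\sum_{i=1}^n\frac{d_i^2}{(\lambda_i+\mu)^2}-1$$

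is convex on $(-\lambda_2,-\lambda_1)$.

THEOREM 2.1 (see [6]; [13, Theorems 3.1 and 3.2, Corollary 3.1]). *Problem* (TE) *has at most one local nonglobal minimizer. A point $\bar x$ is such a minimizer if and only if $\bar x=-(Q+\bar\mu I)^{-1}c$, where*

$$\bar\mu\in(-\lambda_2,-\lambda_1),\qquad\varphi(\bar\mu)=0,\qquad\varphi'(\bar\mu)>0.$$

*The same holds for* (TI) *with the additional condition $\bar\mu\ge0$. In both cases $Q+\bar\mu I$ is positive definite on the hyperplane orthogonal to $\bar x$.*

At such a point, put $H=Q+\bar\mu I$ and $\eta_i=\lambda_i+\bar\mu$, so that $\eta_1<0<\eta_2$. Besides $\varphi'(\bar\mu)$, we consider the two positive quantities

$$\sigma=\min\{v^THv:\ \|v\|=1,\ v^T\bar x=0\},\qquad\Delta=f(\bar x)-v(\mathrm{TE}).$$

Direct calculation gives

$$f(x)-f(\bar x)=\tfrac12(x-\bar x)^TH(x-\bar x)\quad\text{for }\|x\|=1,\tag{2.1}$$

$$\bar x^TH^{-1}\bar x=-\tfrac12\varphi'(\bar\mu).\tag{2.2}$$

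Apply (2.1) first to the point obtained by reversing the first eigencoordinate of $\bar x$, and then to a global minimizer. This yields

$$2d_1^2/|\eta_1|\le\Delta\le2|\eta_1|.\tag{2.3}$$

The Mahler measure of a monic polynomial is the product of $\max\{1,|z|\}$ over its roots $z$. By Jensen's formula, it is at most the maximum modulus of the polynomial on the unit circle.

LEMMA 2.1 (see [5]). *Any two roots of a squarefree monic integer polynomial of degree $d\ge2$ and Mahler measure $M$ are at distance at least $d^{-(d+2)/2}M^{-(d-1)}$.*

THEOREM 2.2. *Let $Q$ and $c$ be integral, and put $K=\max\{2,\|Q\|,\max_i|c_i|\}$. If* (TE) *has a local nonglobal minimizer, then*

$$\varphi'(\bar\mu)\ge K^{-29n^2},\qquad\sigma\ge K^{-84n^2},\qquad\Delta\ge K^{-84n^2}.$$

*Proof.* Let $\chi(\mu)=\det(Q+\mu I)$ and

$$P(\mu)=-\chi(\mu)^2\varphi(\mu)=\chi(\mu)^2-c^T\operatorname{adj}(Q+\mu I)^2c.\tag{2.4}$$

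Then $\chi P$ is a monic integer polynomial of degree $3n$. On the unit circle its modulus is at most $(1+K)^{3n}(1+nK^2)\le K^{8n}$. Its squarefree part is a monic integer polynomial of no larger measure. Since $(3n)^{(3n+2)/2}\le2^{3n^2}$, Lemma 2.1 shows that

$$\text{distinct roots of }\chi P\text{ are at distance at least }\delta:=K^{-27n^2}.\tag{2.5}$$

Consequently $|\eta_1|,\eta_2\ge\delta$, and $\varphi$ has no zero in $(\bar\mu-\delta,\bar\mu)$. By Theorem 2.1, it is negative there. On $(-\lambda_2,-\lambda_1)$ we have $\varphi''\ge6\|c\|^2/(2K)^4\ge6K^{-8}$, because $c$ is a nonzero integer vector. Hence

$$0>\varphi(\bar\mu-\delta/2)\ge-\tfrac12\delta\varphi'(\bar\mu)+\tfrac34K^{-8}\delta^2,$$

and so $\varphi'(\bar\mu)\ge K^{-8}\delta\ge K^{-29n^2}$.

Let $B$ be the matrix of the form $v^THv$ in an orthonormal basis of $\bar x^\perp$. By Cramer's rule and (2.2),

$$\det B=(\det H)\,\bar x^TH^{-1}\bar x=\tfrac12|\eta_1|\eta_2\cdots\eta_n\,\varphi'(\bar\mu).$$

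The eigenvalues of $B$ are positive, and by interlacing the $i$th one is at most $\eta_{i+1}$. Thus $\sigma\ge\frac12|\eta_1|\eta_2\varphi'(\bar\mu)\ge K^{-84n^2}$.

Finally, $\varphi'(\bar\mu)\le2d_1^2/|\eta_1|^3$, so (2.3) gives $\Delta\ge\eta_1^2\varphi'(\bar\mu)\ge K^{-84n^2}$. □

For an instance of height at most $h$ we have $K\le nh$. If each row of $Q$ has at most five nonzeros, then $K\le5h$. It remains to decide

*whether an exponent of order $n^2$ can really occur.*

EXAMPLE 2.1 (see [7]). For fixed $d\ge3$ and large $a$, the polynomial $x^d-2(ax-1)^2$ has two real roots near $1/a$, at a distance of order $a^{-(d+2)/2}$.

To reach the exponent $n^2$ in this way, we need $d=\Omega(n)$ and $a=h^{\Omega(n)}$ at the same time. There is a further obstacle. A secular function has only double poles, with positive coefficients and zero residues. We can therefore neither square an arbitrary function nor subtract an unwanted term.

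## 3. Diagonal instances that nearly reopen the gap.

In this section, we build a secular function that depends on a small parameter $t$. Its coefficients are rational functions of $t$ whose degrees are bounded *independently of $n$*. Apart from an error of order $t(\mu-t)^k$, it has an exact double zero at a point $\mu_t=t+\Theta(t^m)$. The error at that point is then of order $t^{mk+1}$, while only $O(m+k)$ poles are used.

Fix integers $m,k\ge2$. We begin with the poles that produce the error term. Define

$$d\nu(\ell)=\frac1\pi\Big(4-\big(\ell-\tfrac52\big)^2\Big)^{5/2}d\ell\ \text{ on }\big[\tfrac12,\tfrac92\big],\qquad\gamma(s)=-\int\frac{d\nu(\ell)}{\ell+s}\quad\big(s>-\tfrac12\big).$$

LEMMA 3.1.

(1) *Let $u=s+\frac52$ and $W=\sqrt{u^2-4}$. For $j=0,1,2$, the derivative $\gamma^{(j)}(s)$ is a polynomial in $u$ and $W$ with rational coefficients and total degree at most $5-j$.*

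(2) *For each choice of sign there are rational numbers $\beta>0$, $\omega_j\ge0$, and $\ell_j\in[\frac12,\frac92]$ such that, as $s\to0$,*

$$\sum_{j=0}^k\frac{\omega_j}{(\ell_j+s)^2}=\gamma'(s)\pm\beta s^k+O(s^{k+1}).\tag{3.1}$$

*Proof.* We use the classical integral

$$\frac1\pi\int_{-2}^2\frac{\sqrt{4-x^2}}{u+x}\,dx=u-W.$$

The polynomial $(4-x^2)^2-(4-u^2)^2$ is divisible by $u+x$, and the moments of $\pi^{-1}\sqrt{4-x^2}\,dx$ are integers. Hence $\gamma=W^5+\Pi(u)$, where $\Pi$ is a rational polynomial of degree 5. Then $\gamma'=5uW^3+\Pi'$ and $\gamma''=5W^3+15u^2W+\Pi''$, which proves (1). Since $W=\frac32$ at $s=0$, all Taylor coefficients of $\gamma$ at $0$ are rational.

Let $V(\ell)=\big((-1)^i(i+1)\ell^{-i-2}\big)_{i=0}^k$ be the vector of the first $k+1$ Taylor coefficients of $(\ell+s)^{-2}$. Let $\mathcal C$ be the convex cone generated by the $V(\ell)$ with rational $\ell\in[\frac12,\frac92]$. A nonzero linear functional that is nonnegative on $\mathcal C$ is positive at $V(\ell)$ for all but finitely many $\ell$ in this interval. It is therefore positive at $\int V\,d\nu$. By separation, this rational vector lies in the interior of $\mathcal C$.

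The vector stays in $\mathcal C$ when its last coordinate is changed by a small rational number $\pm\beta$. By Carathéodory's theorem, the result is a nonnegative combination of at most $k+1$ linearly independent generators. The coefficients are the unique solution of a rational linear system, so they are rational. □

Next we construct the curve $t=R(\mu)$ on which the double zero will lie. It is chosen so that the square root $W$ becomes a rational function along it. Take distinct rational numbers $\xi_1,\dots,\xi_m\in(-\frac12,0)$ and a rational number $\kappa>0$, and define

$$y_2(\mu)=\prod_{i=1}^m(\mu-\xi_i),\qquad y_1=2y_2+\kappa\mu^m,\qquad y=\frac{y_1}{y_2},$$

$$S=y+\frac1y-\frac52,\qquad R=\mu-S.$$

Since $y=2+\kappa\mu^m/y_2$ and $y_2(0)>0$, we have

$$S(\mu)=s_0\mu^m+O(\mu^{m+1})\quad\text{with }s_0>0.\tag{3.2}$$

Moreover, $R=p_0/p_1$, where

$$p_0=\big(\mu+\tfrac52\big)y_1y_2-y_1^2-y_2^2,\qquad p_1=y_1y_2.$$

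The polynomials $y_1,y_2$ are coprime, and hence so are $p_0,p_1$. With $r=2m+1$, we have $\deg p_0=r$ and $\deg p_1=r-1$. At infinity, $y$ and $1/y$ are bounded and $R'\to1$.

LEMMA 3.2. *For sufficiently small $\kappa$, the roots of $p_1$ are simple and negative, and $p_0$ has $r$ simple real roots $0=\zeta_1>\zeta_2>\dots>\zeta_r$.*

*Proof.* The first claim holds because $y_1\to2y_2$ as $\kappa\to0$ and $y_1,y_2$ are coprime. Also $p_0(0)=0$ by (3.2).

Fix $i$ and write $\xi_i+\frac52=\alpha+\alpha^{-1}$ with $1<\alpha<2$. Substitute $\mu=\xi_i+\kappa z/y_2'(\xi_i)$. As $\kappa\to0$, we have $y_2/\kappa\to z$ and $y_1/\kappa\to2z+\xi_i^m$. Therefore

$$p_0/\kappa^2\to-\big((2-\alpha)z+\xi_i^m\big)\big((2-\alpha^{-1})z+\xi_i^m\big).$$

The limit has two distinct real roots. Hence $p_0$ has two distinct real roots near each $\xi_i$. Together with $0$, these are all of its roots. □

We fix such a $\kappa$. The next lemma provides the secular function at $t=0$.

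LEMMA 3.3. *There are rational numbers $b>0$ and $w_1,\dots,w_{3r}>0$, and distinct negative rational numbers $\alpha_1,\dots,\alpha_{3r}$ that are not roots of $p_0p_1$, such that*

$$\varphi_0(\mu)=\frac{(2b/3)^2}{(\mu-b)^2}+\sum_{j=1}^{3r}\frac{w_j}{(\mu-\alpha_j)^2}-1$$

*satisfies $\varphi_0(\zeta_i)=\varphi_0'(\zeta_i)=0$ for $i=1,\dots,r$.*

*Proof.* We first use only $2r$ poles $\alpha_j$. Choose them rational, avoiding the roots of $p_0p_1$, and within $b^2$ of the points $-b$, $-2b$, and $\zeta_i\pm b$ for $i\ge2$.

Consider $\varphi_0(\zeta_i)=0$ and $b\varphi_0'(\zeta_i)=0$ as $2r$ linear equations in the unknowns $w_j/b^2$. As $b\to0$, this system tends to a block diagonal one. Up to a scaling of the equations, the block for $i=1$ is

$$\tfrac49+X+\tfrac14Y=1,\qquad\tfrac49-X-\tfrac18Y=0,$$

with solution $(\frac13,\frac89)$. Each other block is $X+Y=1$, $X-Y=0$. So for a small rational $b$ the system is nonsingular and its solution is positive.

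Now add $r$ further negative rational poles, again avoiding the roots of $p_0p_1$, and give them small positive rational weights. Solve again for the first $2r$ weights, which remain positive. The equations say that $p_0^2$ divides the numerator of $\varphi_0$. This is a linear system over $\mathbb Q$, so its unique solution is rational. □

For $t$ near $0$, let $\mu_t$ be the solution of $R(\mu)=t$ near $0$. By (3.2),

$$\mu_t-t=S(\mu_t)=s_0t^m(1+o(1)).\tag{3.3}$$

Write $p(\mu,t)=p_0(\mu)-tp_1(\mu)$. The following lemma is the key step. Its point is that the degree bound does not depend on $m$.

LEMMA 3.4. *There are functions*

$$w_j(t)=W_j(t)+c_j\left(\frac{p(\alpha_j,t)}{p(b,t)}\right)^3,\qquad W_j\in\mathbb Q[t],\quad\deg W_j\le11,\quad c_j\in\mathbb Q,\tag{3.4}$$

*with $w_j(0)=w_j$, such that for all small $|t|$ the function*

$$\Phi_t(\mu)=\frac{(2b/3)^2}{(\mu-b)^2}+\sum_{j=1}^{3r}\frac{w_j(t)}{(\mu-\alpha_j)^2}+t\gamma'(\mu-t)-1$$

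*satisfies $\Phi_t(\mu_t)=\Phi_t'(\mu_t)=0$.*

*Proof.* We work with antiderivatives. Put

$$L(\mu)=-\mu-\frac{(2b/3)^2}{\mu-b},\qquad D(\mu)=L(\mu)-\sum_j\frac{w_j}{\mu-\alpha_j},$$

so that $D'=\varphi_0$. Congruences below are between rational functions of $\mu$ whose denominators are coprime to the modulus.

*Step 1: a function whose derivative vanishes doubly on the curve.* The functions $R'$ and $p_1$ are invertible modulo $p_0$. So there is $E\in\mathbb Q[\mu]$ of degree less than $r$ such that

$$F:=(R')^4E/p_1\equiv D\pmod{p_0}.$$

Let $\partial=(1/R')\,d/d\mu$. With $J=E/p_1$ and $J_1=4R''J+R'J'$, we have

$$\partial F=(R')^2J_1,\qquad\partial^2F=2R''J_1+R'J_1'.$$

Thus the finite poles of $F$, $\partial F$, and $\partial^2F$ are roots of $p_1$. At such a root $R'$ has a double pole, so $\partial^jF$ has a pole of order at most $9-j$. All three functions are bounded at infinity. Define

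$$G(\mu,t)=F+(t-R)\,\partial F+\tfrac12(t-R)^2\,\partial^2F.$$

As in the usual proof of Taylor's formula, the derivative telescopes:

$$\frac{d}{d\mu}G(\mu,t)=\tfrac12(t-R)^2(\partial^2F)'.\tag{3.5}$$

At each $\zeta_i$, the function $G(\cdot,0)-D$ vanishes. By (3.5) and Lemma 3.3, so do its first two derivatives. Hence

$$G(\cdot,0)\equiv D\pmod{p_0^3}.\tag{3.6}$$

*Step 2: a rational substitute for $\gamma(\mu-t)$.* For $j=0,1,2$, substitute $u=y+1/y$ and $W=y-1/y$ in the polynomial of Lemma 3.1(1), and call the result $\gamma_j\in\mathbb Q(\mu)$. Near $\mu=0$ we have $y>1$, so $\gamma_j(\mu)=\gamma^{(j)}(S(\mu))$. The function $\gamma_j$ is bounded at infinity. Its poles are roots of $p_1$ and have order at most $5-j$. Put

$$\Gamma(\mu,t)=\gamma_0+(R-t)\gamma_1+\tfrac12(R-t)^2\gamma_2.$$

Since $\mu-t=S+(R-t)$, Taylor's formula gives, for each small $t$,

$$\gamma(\mu-t)-\Gamma(\mu,t)=O\big((\mu-\mu_t)^3\big)\quad\text{as }\mu\to\mu_t.\tag{3.7}$$

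*Step 3: the weights.* Let $U=G-t\Gamma-L$ and $N(\mu)=\prod_j(\mu-\alpha_j)$. For small $|t|$, the polynomial $p(\cdot,t)$ has degree $r$ and is coprime to $p_1$, $\mu-b$, and $N$. So there is a unique polynomial $A_t$ of degree less than $3r$ with

$$A_t\equiv N\,U(\cdot,t)\pmod{p(\cdot,t)^3}.$$

Define $w_j(t)\in\mathbb Q(t)$ by the partial fraction expansion

$$\frac{A_t}{N}=-\sum_j\frac{w_j(t)}{\mu-\alpha_j}.$$

By (3.6) and uniqueness, $A_0=N(D-L)$. Thus $w_j(0)=w_j$.

Since $p(\mu_t,t)=0$, the congruence and (3.7) show that

$$L+A_t/N+t\gamma(\mu-t)-G(\mu,t)$$

has a zero of order at least three at $\mu_t$. Its derivative is $\Phi_t-dG/d\mu$. By (3.5), $\Phi_t$ has a zero of order at least two at $\mu_t$.

*Step 4: the degree bound.* Fix $j$ and a small $t$, and apply the residue theorem to

$$\frac{N(z)U(z,t)-A_t(z)}{p(z,t)^3(z-\alpha_j)}.$$

This function has no pole at the roots of $p(\cdot,t)$. Its residue at $\alpha_j$ is $w_j(t)N'(\alpha_j)/p(\alpha_j,t)^3$. The term containing $A_t$ is regular at $b$ and at the roots of $p_1$, and it is $O(z^{-2})$ at infinity. With $N_j=N/(z-\alpha_j)$, we obtain

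$$w_j(t)=-\frac{p(\alpha_j,t)^3}{N'(\alpha_j)}\sum_{z_0}\operatorname*{Res}_{z=z_0}\frac{N_j(z)U(z,t)}{p(z,t)^3},\tag{3.8}$$

where $z_0$ runs over $b$, the roots of $p_1$, and $\infty$.

The pole at $b$ is simple and comes from $L$ alone. Its residue is a rational constant divided by $p(b,t)^3$.

For the other points, write $U=\sum_{i=0}^3t^iU_i(z)$. By Steps 1 and 2, $U_i$ has a pole of order at most $9-i$ at each root of $p_1$, and $U_i=O(z^{3-i})$ at infinity. At each of these points $1/R$ has a simple zero, and nearby

$$\frac1{p(z,t)^3}=\frac1{p_0(z)^3}\sum_{l\ge0}\binom{l+2}{2}\frac{t^l}{R(z)^l}.$$

At a root of $p_1$, the term $t^{i+l}N_jU_i/(p_0^3R^l)$ is regular unless $i+l\le8$. At infinity it is $O(z^{2-i-l})$, so it has no residue unless $i+l\le3$. These residues therefore add up to a polynomial in $t$ of degree at most 8.

Now (3.8) gives (3.4). The polynomial $W_j$ has rational coefficients because $w_j(t)\in\mathbb Q(t)$ and $c_j\in\mathbb Q$. □

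We can now prove the main result of this paper.

THEOREM 3.1. *Fix $n\ge113$, and put*

$$m=\left\lfloor\frac{n-17}{48}\right\rfloor,\qquad e=\frac{6m^2+1}{16},$$

*so that $e\sim n^2/6144$ as $n\to\infty$. For every sufficiently large $h$, there are two instances of height at most $h$, with diagonal $Q\not\succeq0$, that have the following properties. The threshold for $h$ and the hidden constants depend only on $n$.*

(1) *In the first instance,* (TE) *and* (TI) *have a local nonglobal minimizer $\bar x$ with*

$$\varphi'(\bar\mu)=\Theta(h^{-e-1}),\qquad\sigma=O(h^{1-e}),$$

*whereas $\Delta=\Theta(h)$ and $|\lambda_i+\bar\mu|=\Theta(h)$ for all $i$.*

(2) *In the first instance, some unit vector at distance $O(h^{-e})$ from $\bar x$ has a smaller objective value. For some positive $\eta=O(h^{-2e})$, neither problem has a local nonglobal minimizer once $c$ is replaced by $(1+\eta)c$.*

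(3) *In the second instance, neither problem has a local nonglobal minimizer. For some positive $\eta=O(h^{-2e})$, both have one once $c$ is replaced by $(1-\eta)c$.*

*Proof.* Take $k=6m$. For each sign in (3.1) and small $t>0$, define

$$\varphi_t(\mu)=\frac{(2b/3)^2}{(\mu-b)^2}+\sum_{j=1}^{3r}\frac{w_j(t)}{(\mu-\alpha_j)^2}+\sum_{j=0}^k\frac{t\omega_j}{(\mu+\ell_j-t)^2}-1.\tag{3.9}$$

All weights are nonnegative, since $w_j(0)>0$.

We first realize (3.9) with integer data. Let $t=1/T$ for a large integer $T$, and put

$$q=C\,T^6\big(Tp_0(b)-p_1(b)\big)^2.$$

Since $p_0(b)\ne0$, we have $q=\Theta(T^8)$. By (3.4), the positive integer $C$ can be chosen independently of $T$ so that the numbers

$$q,\quad qb/3,\quad q\alpha_j,\quad q(\ell_j-t),\quad q^2w_j(t),\quad q^2t\omega_j$$

are all integers.

Let $Q$ have the diagonal entry $-qb$ once, with corresponding entry $2qb/3$ in $c$. Let it have each of the entries $-q\alpha_j$ and $q(\ell_j-t)$ four times. By Lagrange's four-square theorem, the four corresponding entries of $c$ can be chosen as integers whose squares sum to $q^2w_j(t)$ or $q^2t\omega_j$, respectively. This uses

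$$1+4(3r+k+1)=48m+17\le n$$

coordinates. In the remaining ones, put $Q_{ii}=q$ and $c_i=0$.

All entries are $O(T^8)$. So for large $h$ we can choose $T=\Theta(h^{1/8})$ such that the height is at most $h$, and then $q=\Theta(h)$.

We now analyze the normalized instance $(Q/q,c/q)$. It has the same local minimizers, and its secular function is $\varphi_t$. Its eigenvalues are bounded and bounded away from $0$, and only $\lambda_1=-b$ is negative. Put

$$\tau=t^{(mk+1)/2}=\Theta(h^{-e}).$$

By Lemma 3.4, (3.1), and (3.3),

$$\varphi_t(\mu_t)=\pm\beta s_0^k\tau^2(1+o(1)),\qquad\varphi_t'(\mu_t)=O(\tau^2t^{-m})=o(\tau).$$

Moreover, $\varphi_t\to\varphi_0$ uniformly on a fixed complex disc around $0$, and $\varphi_0''(0)>0$. Taylor's formula therefore gives

$$\tau^{-2}\varphi_t(\mu_t+\tau z)\to\pm\beta s_0^k+\tfrac12\varphi_0''(0)z^2,\tag{3.10}$$

uniformly on compact subsets of $\mathbb C$. By convexity, the minimum of $\varphi_t$ on $(-\lambda_2,-\lambda_1)$ is

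$$\big(\pm\beta s_0^k+o(1)\big)\tau^2.\tag{3.11}$$

The first instance is the one with the minus sign. By (3.10), $\varphi_t$ has a zero $\bar\mu=\mu_t+\Theta(\tau)>0$ at which its derivative is positive and of order $\tau$. By Theorem 2.1, both problems have a local nonglobal minimizer $\bar x$. We have $|\eta_i|=\Theta(1)$ for all $i$, and (2.3) gives $\Delta=\Theta(1)$.

Let $\rho=\bar x^TH^{-1}\bar x$, which is $O(\tau)$ by (2.2), and let $v=H^{-1}\bar x-\rho\bar x$. Then $v^T\bar x=0$, $\|v\|=\Theta(1)$, and

$$v^THv=-\rho+\rho^2\,\bar x^TH\bar x=O(\tau),\qquad v^TH\bar x=1-\rho\,\bar x^TH\bar x=1+o(1).$$

Hence $\sigma=O(\tau)$. Returning to $(Q,c)$ multiplies $\sigma$, $\Delta$, and the $\eta_i$ by $q$, and divides $\varphi'(\bar\mu)$ by $q$. This proves (1).

For the normalized instance, apply (2.1) to $x(\theta)=\bar x\cos\theta+(v/\|v\|)\sin\theta$. For small $\theta>0$ we get

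$$2\big(f(x(\theta))-f(\bar x)\big)=O(\tau)\theta^2-\frac{1+o(1)}{\|v\|}\theta^3+O(\theta^4).$$

This is negative when $\theta$ is a sufficiently large constant multiple of $\tau$.

Replacing $c$ by $(1+\eta)c$ changes $\varphi_t$ to $(1+\eta)^2(\varphi_t+1)-1$. By (3.11), this function is positive on $(-\lambda_2,-\lambda_1)$ when $\eta$ is a large constant multiple of $\tau^2$. Theorem 2.1 now gives (2).

The second instance is the one with the plus sign. By (3.11), $\varphi_t$ has no zero in $(-\lambda_2,-\lambda_1)$. Replace $c$ by $(1-\eta)c$ with $\eta=\beta s_0^k\tau^2$. The new secular function satisfies (3.10) with the minus sign, so both problems have a local nonglobal minimizer as before. This proves (3). □

Combining Theorems 2.2 and 3.1 gives the order of the best exponent.

COROLLARY 3.1. *There is an absolute constant $c_0>0$ such that, for every $n\ge113$ and all $h$ sufficiently large in terms of $n$, the smallest value of $\varphi'(\bar\mu)$ over the diagonal instances of height at most $h$ that have a local nonglobal minimizer lies between $h^{-29n^2}$ and $h^{-c_0n^2}$.*

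## 4. Sparse instances with entries of any size.

Theorem 3.1 requires $h$ to be large in terms of $n$. In this section, we remove that restriction for the margin $\sigma$, and we also treat $\Delta$.

Let $g=\lfloor\sqrt h\rfloor$, $k\ge3$, and $m=2k+1$. For $\ell\ge1$, let $H_\ell$ be the symmetric matrix of the positive definite quadratic form

$$\sum_{i=1}^m(u_i-gu_{i+1}-u_{i+2})^2+\sum_{j=1}^\ell\Big[(a_{j-1}+a_j+b_j)^2+a_j^2\Big]+a_\ell^2\tag{4.1}$$

in the $m+2\ell$ variables $u_1,\dots,u_m,a_1,b_1,\dots,a_\ell,b_\ell$. Here $u_{m+1}=u_{m+2}=0$, and $a_0$ stands for $u_1$. The first sum creates an exponentially small eigenvalue. Each term of the second sum damps the eigenvector by a factor comparable to that eigenvalue.

The diagonal entries of $H_\ell$ are $2$ at $u_1$, $g^2+1$ at $u_2$, $g^2+2$ at the other $u_i$, $3$ at each $a_j$, and $1$ at each $b_j$, for $j\ge1$. Its nonzero off-diagonal entries are

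- $-g$ at $(u_1,u_2)$,
- $-1$ at each $(u_i,u_{i+2})$,
- $1$ at the three pairs in each triple $\{a_{j-1},a_j,b_j\}$.

Thus $H_\ell-2I$ has entries in $[-h,h]$ and at most five nonzeros in each row. For $\ell>k$, the matrix $H_k$ is a principal submatrix of $H_\ell$.

Let $E_\ell$ be the smallest eigenvalue of $H_\ell$, and put $\varepsilon=(g^2+1)^{-2k}\le1/64$.

LEMMA 4.1. *We have $0<E_\ell\le\varepsilon/2$, and all other eigenvalues of $H_\ell$ are at least $1/6$. With a suitable sign, the unit eigenvector for $E_\ell$ satisfies*

$$\tfrac14(E_\ell/2)^j\le a_j\le(2E_\ell)^j,\qquad j=0,\dots,\ell,\tag{4.2}$$

*and $a_0>a_1>\dots>a_\ell$.*

*Proof.* Take $u_m=1$, $u_i=gu_{i+1}+u_{i+2}$ for $i<m$, and $b_1=-u_1$, with all other variables zero. Then (4.1) equals 1. Since $u_i\ge(g^2+1)u_{i+2}$, we have $u_1\ge(g^2+1)^k$. Hence $E_\ell\le1/(2u_1^2)\le\varepsilon/2$.

Next restrict (4.1) to the hyperplane $u_1=0$. The first sum is at least $\|u\|^2$ by diagonal dominance. With $r_j=a_{j-1}+a_j+b_j$ we have $\|b\|\le\|r\|+2\|a\|$, and so $\|a\|^2+\|b\|^2\le6(\|r\|^2+\|a\|^2)$. Thus

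$$x^TH_\ell x\ge\tfrac16\|x\|^2\quad\text{whenever }u_1=0.\tag{4.3}$$

By interlacing, the second eigenvalue is at least $1/6$.

Write $E=E_\ell\le1/128$. Apply (4.3) to the unit eigenvector with its entry $u_1=a_0$ replaced by zero. This gives

$$E-2Ea_0^2+2a_0^2\ge\tfrac16(1-a_0^2).$$

Hence $a_0^2\ge(1-6E)/13\ge1/16$, and we may assume $a_0\ge1/4$.

The eigenvalue equation at $b_j$ reads $r_j=Eb_j$, that is,

$$b_j=-\frac{a_{j-1}+a_j}{1-E}.\tag{4.4}$$

Substituting this in the equations at the $a_j$ yields

$$(1-4E+E^2)a_j=E(a_{j-1}+a_{j+1})\quad(1\le j<\ell),\qquad(2-4E+E^2)a_\ell=Ea_{\ell-1}.$$

Therefore $a_j=\rho_ja_{j-1}$, where

$$\rho_\ell=\frac{E}{2-4E+E^2},\qquad\rho_j=\frac{E}{1-4E+E^2-E\rho_{j+1}}\quad(j<\ell).$$

Backward induction gives $E/2\le\rho_j\le2E$, which proves the remaining claims. □

LEMMA 4.2. *For every $\ell>k$,*

$$\tfrac1{16}(E_\ell/2)^{2k}\le E_k-E_\ell\le4\varepsilon^{2k}.$$

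*Proof.* Let $\psi$ and $\tilde\psi$ be the eigenvectors of Lemma 4.1 for $H_\ell$ and $H_k$, and extend $\tilde\psi$ by zeros. Denote their entries by $a_j,b_j$ and $\tilde a_j,\tilde b_j$.

The vector $H_\ell\tilde\psi-E_k\tilde\psi$ equals $\tilde a_k$ in the positions of $a_{k+1}$ and $b_{k+1}$, and it vanishes elsewhere. Taking its inner product with $\psi$ and using (4.4), we obtain

$$(E_k-E_\ell)\,\psi^T\tilde\psi=\tilde a_k\,\frac{a_k+E_\ell a_{k+1}}{1-E_\ell}\in[a_k\tilde a_k,\ 2a_k\tilde a_k].$$

By interlacing $E_k\ge E_\ell$, so $\psi^T\tilde\psi>0$. Also

$$E_k=\tilde\psi^TH_\ell\tilde\psi\ge\tfrac16\big(1-(\psi^T\tilde\psi)^2\big),$$

so $\frac12\le\psi^T\tilde\psi\le1$. Hence $a_k\tilde a_k\le E_k-E_\ell\le4a_k\tilde a_k$. It remains to apply (4.2) and $E_\ell\le E_k\le\varepsilon/2$. □

THEOREM 4.1. *Let $n\ge38$, $h\ge1$, and $k=\lfloor(n-2)/12\rfloor$. There is an instance of height at most $h$, with at most five nonzeros in each row of $Q$ and with $c$ a coordinate vector, for which* (TE) *and* (TI) *have a local nonglobal minimizer and*

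$$\max\{\sigma,\Delta\}\le8(h+1)^{-2k^2}.$$

*Consequently, over all instances of height at most $h$ with at most five nonzeros per row that have a local nonglobal minimizer, the smallest values of $\sigma$ and of $\Delta$ are $(h+1)^{-\Theta(n^2)}$, uniformly in $n\ge38$ and $h\ge1$.*

*Proof.* Take $\ell=3k$ and

$$Q=(H_\ell-2I)\oplus(H_k-2I)\oplus0,$$

where the zero block has order $n-12k-2$. Let $c$ be the coordinate vector of $a_\ell$ in the first block. Write $E=E_\ell$ and $\delta_0=E_k-E_\ell$. By the two lemmas, $\lambda_1=E-2$ and $\lambda_2=\lambda_1+\delta_0$. Since $32E\le\frac14$ and $k\ge3$,

$$0<d_1\le(2E)^{3k}=(32E)^k(E/2)^{2k}\le\delta_0/4.$$

Let $z$ be the vector with entries $\frac12$ at $a_\ell$ and $-\frac12$ at $b_\ell$, and zeros elsewhere. Then the first block of $c$ equals $H_\ell z$, and $\|z\|^2=\frac12$. Expanding $z$ in eigenvectors of $H_\ell$ shows that, for $\xi\in(E,E_k)$,

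$$\varphi(2-\xi)\le\frac{d_1^2}{(\xi-E)^2}+\frac1{2(1-6\xi)^2}-1<\frac{d_1^2}{(\xi-E)^2}-\frac14.$$

Taking $\xi=E+2d_1$, we see that $\varphi$ is negative somewhere in $(-\lambda_2,-\lambda_1)$. It tends to $+\infty$ at $-\lambda_1$. By convexity, it has a zero $\bar\mu$ in this interval with $\varphi'(\bar\mu)>0$. As $\bar\mu>2-E_k>0$, both problems have a local nonglobal minimizer $\bar x$.

The vector $\bar x$ is supported on the first block, so it is orthogonal to the eigenvector for $\lambda_2$. Thus $\sigma\le\eta_2<\delta_0$. By (2.3), $\Delta\le2|\eta_1|<2\delta_0$. Lemma 4.2 gives

$$\delta_0\le4(g^2+1)^{-4k^2}\le4(h+1)^{-2k^2},$$

because $(g^2+1)^2\ge(g+1)^2\ge h+1$. The last assertion follows from Theorem 2.2 with $K\le5h$. □

REMARK 4.1. The two families degenerate for different reasons. In Theorem 4.1 the interval $(-\lambda_2,-\lambda_1)$ is very short, and we do not claim that $\varphi'(\bar\mu)$ is small. In Theorem 3.1 the interval is long, and $\varphi$ almost has a double zero inside it.

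If only the eigenvalue gap is wanted, a shorter chain suffices.

COROLLARY 4.1. *Let $n\ge28$, $h\ge1$, and $k=\lfloor(n-4)/8\rfloor$. There is a symmetric integer matrix of order $n$, with entries in $[-h,h]$ and at most five nonzeros per row, such that*

$$0<\lambda_2-\lambda_1\le4\big(\lfloor\sqrt h\rfloor^2+1\big)^{-4k^2}.$$

*When $h$ is a square, this bound is $(h+1)^{-n^2/16+O(n)}$.*

*Proof.* Apply Lemmas 4.1 and 4.2 to $(H_{k+1}-2I)\oplus(H_k-2I)\oplus0$. The first two blocks have total order $8k+4\le n$. □

## 5. Precision needed by the eigenvalue test.

In this section, we apply the results to the existence test of [13]. Following [2, 9], that test begins by selecting the real eigenvalues of the pencil

$$M(\mu)=\begin{bmatrix}I&-(Q+\mu I)\\-(Q+\mu I)&cc^T\end{bmatrix}.$$

Taking a Schur complement gives $\det M(\mu)=(-1)^nP(\mu)$, with $P$ as in (2.4).

PROPOSITION 5.1.

(1) *For integer data, approximations to the eigenvalues of $Q$ and of $M(\mu)$, listed with multiplicity and with absolute errors less than $\frac14K^{-27n^2}$, determine whether* (TE) *has a local nonglobal minimizer.*

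(2) *In the first instance of Theorem* 3.1*, $\bar\mu$ is within $O(h^{1-e})$ of another real eigenvalue of the pencil. In the second instance, the pencil has two nonreal eigenvalues with real part in $(-\lambda_2,-\lambda_1)$ and imaginary parts $O(h^{1-e})$.*

*Proof.* By (2.5), such approximations reveal which roots of $\chi P$ are real, which coincide, and how the real ones are ordered. By Theorem 2.1 and (2.4), the minimizer exists exactly when $P$ has a root in $(-\lambda_2,-\lambda_1)$ at which $P'<0$. Since $P$ is monic, this means a simple root with an odd number of real roots to its right, counted with multiplicity. This proves (1).

Part (2) follows from (3.10) and Hurwitz's theorem, after multiplying the roots by $q=\Theta(h)$. □

Thus, for $n\ge113$ and large $h$, the accuracy at which the decisive real eigenvalues can be told from nonreal ones is of order $n^2\log h$ bits in the worst case. This happens already for diagonal instances, which are described by about $2n\log_2h$ bits.

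Parts (2) and (3) of Theorem 3.1 give a similar conclusion for any method that is only known to be exact for nearby data. Such a guarantee settles the existence question on these instances only if the relative backward error is $O(h^{-2e})$. These statements concern precision. They are consistent with the polynomial solvability shown in [13], and they are not lower bounds on the running time of arbitrary algorithms.

## 6. Conclusions.

For integer data of height at most $h$, the strict optimality conditions for the local nonglobal minimizer hold with a margin of $(nh)^{-O(n^2)}$, and the order of this exponent is best possible. For the derivative of the secular function, it is attained by diagonal instances when $n\ge113$ and $h$ is large in terms of $n$. For the reduced Hessian and for the difference between the local and global minima, it is attained by sparse instances for all $n\ge38$ and $h\ge1$. We have not tried to optimize the constants. We leave open whether $\varphi'(\bar\mu)$ itself can be as small as $2^{-\Omega(n^2)}$ when all entries lie in $\{0,\pm1\}$.

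## REFERENCES

[1] A. Abrams, Z. Landau, J. Pommersheim, and N. Srivastava, *On eigenvalue gaps of integer matrices*, arXiv:2212.07032, 2022.

[2] S. Adachi, S. Iwata, Y. Nakatsukasa, and A. Takeda, *Solving the trust-region subproblem by a generalized eigenvalue problem*, SIAM J. Optim., 27 (2017), pp. 269–291.

[3] W. Ai, M. Zhang, and J. Yuan, *New results on the local-nonglobal minimizers of the generalized trust-region subproblem*, arXiv:2409.01697, 2024.

[4] E. Hazan and T. Koren, *A linear-time algorithm for trust region problems*, Math. Program., 158 (2016), pp. 363–381.

[5] K. Mahler, *An inequality for the discriminant of a polynomial*, Michigan Math. J., 11 (1964), pp. 257–262.

[6] J. M. Martínez, *Local minimizers of quadratic functions on Euclidean balls and spheres*, SIAM J. Optim., 4 (1994), pp. 159–176.

[7] M. Mignotte, *Some useful bounds*, in Computer Algebra: Symbolic and Algebraic Computation, Springer, Vienna, 1982, pp. 259–263.

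[8] J. J. Moré and D. C. Sorensen, *Computing a trust region step*, SIAM J. Sci. Stat. Comput., 4 (1983), pp. 553–572.

[9] M. Salahi, A. Taati, and H. Wolkowicz, *Local nonglobal minima for solving large-scale extended trust-region subproblems*, Comput. Optim. Appl., 66 (2017), pp. 223–244.

[10] M. Song, H. Liu, J. Wang, and Y. Xia, *On local minimizers of nonconvex homogeneous quadratically constrained quadratic optimization with at most two constraints*, SIAM J. Optim., 33 (2023), pp. 267–293.

[11] S. A. Vavasis and R. Zippel, *Proving Polynomial-Time for Sphere-Constrained Quadratic Programming*, Technical report 90-1182, Department of Computer Science, Cornell University, 1990.

[12] J. Wang, M. Song, and Y. Xia, *Trust-region and $p$-regularized subproblems: Local nonglobal minimum is the second smallest objective function value among all first-order stationary points*, arXiv:2108.07963, 2021.

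[13] J. Wang and Y. Xia, *Closing the gap between necessary and sufficient conditions for local nonglobal minimizer of trust region subproblem*, SIAM J. Optim., 30 (2020), pp. 1980–1995.
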